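# SEPARATING THE UPPER- AND LOWER-LEVEL GRADIENT COMPLEXITIES OF BILEVEL OPTIMIZATION UNDER HÖLDER SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A bilevel problem has two gradient oracles, and their costs can be very different. We determine how often a deterministic method must call each of them to find an $\epsilon$-stationary point of a nonconvex–strongly-convex problem with condition number $\kappa$, when each level has its own Hölder exponent. The upper-level complexity is determined up to a constant factor for all exponents. At high accuracy, one sliding method is optimal for both oracles at once, up to logarithms at the lower level, provided that the lower-level exponent is positive. In the Lipschitz case the two complexities are $\Theta(\kappa^2\epsilon^{-7/4})$ and $\tilde\Theta(\kappa^{11/4}\epsilon^{-7/4})$. The levels separate in $\kappa$ but not in $\epsilon$: the rougher level dictates the exponent of both. In particular, a convex analytic upper level can require $\Omega(\kappa^2\epsilon^{-2})$ gradients, however large the lower-level budget.

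## 1 INTRODUCTION

We consider the bilevel problem
$$\min_{x\in\mathbb R^{d_x}}\ \varphi(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^{d_y}}g(x,y),\tag{1}$$
where $g$ is strongly convex in $y$ and $f$ may be nonconvex. The task is to find $x$ with $\|\nabla\varphi(x)\|\le\epsilon$. The two functions usually come from different sources, such as a validation set and a training set. It is therefore customary to report the numbers $Gc(f)$ and $Gc(g)$ of their gradient evaluations separately.

Our starting point is [1], which gives the two levels different regularity. It assigns a Hölder exponent $\nu_f$ to the Hessian of $f$ and another exponent $\nu_g$ to the third derivative of $g$. It then proves a single accelerated bound for both counts.

This raises two questions. (i) Which pairs $(Gc(f),Gc(g))$ are achievable, and can one count be reduced by increasing the other? (ii) Can each level be charged according to its own Hölder exponent, as each summand can in convex composite optimization?

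### 1.1 Related Work

**Nonconvex optimization:** With a Lipschitz Hessian, the gradient complexity is $\mathcal O(\epsilon^{-7/4})$ [8; 9]. With a $\nu$-Hölder Hessian, a restarted heavy-ball method attains $\mathcal O(\epsilon^{-(4+3\nu)/(2+2\nu)})$ [10]. Zhou [13] proved that $\epsilon^{-7/4}$ is optimal, by inserting long blocks into the zero-chains of [12].

**Gradient sliding:** For a convex sum, sliding methods evaluate each summand about as often as if it were alone [14; 15; 16]. This extends to a Hölder-smooth summand [17].

**Bilevel optimization methods:** Hypergradient methods [2; 3] and penalty methods [5; 6] have accelerated versions [4; 6; 1]. Under Hölder smoothness, the dependence on $\epsilon$ in [1] is $\epsilon^{-2+\nu_f\nu_g/(2+2\nu_f)}$. The closest lower bound is $\Omega(\kappa^{9/4}\epsilon^{-7/4})$, due to Chen, Ji and Zhang [7]. It concerns a slightly different function class and an oracle that returns both gradients together.

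Table 1: Complexity bounds for $\nu_f=\nu_g=1$. For RAHGD, the last column includes Hessian-vector products.

| Result | $Gc(f)$ | $Gc(g)$ |
|---|---|---|
| RAHGD [4] | $\tilde{\mathcal O}(\kappa^{11/4}\epsilon^{-7/4})$ | $\tilde{\mathcal O}(\kappa^{13/4}\epsilon^{-7/4})$ |
| AccF²BA [6; 7], RAGD-GS [1] | $\tilde{\mathcal O}(\kappa^{13/4}\epsilon^{-7/4})$ | $\tilde{\mathcal O}(\kappa^{13/4}\epsilon^{-7/4})$ |
| **Theorem 1** | $\mathcal O(\kappa^{2}\epsilon^{-7/4})$ | $\tilde{\mathcal O}(\kappa^{11/4}\epsilon^{-7/4})$ |
| **Theorem 2** (each column separately) | $\Omega(\kappa^{2}\epsilon^{-7/4})$ | $\Omega(\kappa^{11/4}\epsilon^{-7/4})$ |

### 1.2 Our Contribution

We answer both questions under the assumptions of [1].

1. We give a fully first-order sliding method for nonconvex problems. Its upper-level count has no logarithmic factor.
2. We prove a matching upper-level lower bound for all $\nu_f,\nu_g\in[0,1]$. It holds for every dimension-independent budget of lower-level calls.
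3. We prove a lower-level bound that holds for every such budget of upper-level calls. For $\nu_g>0$ and small $\epsilon$, the same method attains it up to logarithms. Hence there is no trade-off between the two counts.
4. The answer to (ii) is negative. Both counts have order $\epsilon^{-(4+3\nu)/(2+2\nu)}$ with $\nu=\min\{\nu_f,\nu_g\}$.

**Organization.** Section 2 states the model. Section 3 presents the method, and Section 4 gives the complexity results. Section 5 constructs the hard instances, and Section 6 concludes. All proofs are in the appendix.

**Notation.** Norms are Euclidean or operator norms. The letters $c,C$ denote positive absolute constants that may change between occurrences. The symbol $\tilde{\mathcal O}$ hides logarithms of $\kappa$, $\Delta$ and $1/\epsilon$.

## 2 PRELIMINARIES

We use Assumption 1 of [1], after dividing $f$ and $g$ by the largest smoothness constant.

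**Assumption 1.** Let $\kappa=1/\mu\ge1$ and $\nu_f,\nu_g\in[0,1]$.

i. $\varphi(0)-\inf\varphi\le\Delta$ and $\|y^*(0)\|\le1$.

ii. $g$ is $\mu$-strongly convex in $y$. Its gradient and Hessian are 1-Lipschitz, and $\nabla^3g$ is $\nu_g$-Hölder with constant 1.

iii. $f$ is 1-Lipschitz in $y$, and its gradient is 1-Lipschitz.

iv. $\nabla^2_{xx}f$ is $\nu_f$-Hölder with constant 1. The other blocks of $\nabla^2f$ are 1-Lipschitz.

A larger bound on $\|y^*(0)\|$ would affect only logarithms.

**Definition 1.** A call to $f$ or $g$ returns its value and gradient at a chosen point. A pair of integers $(N_f,N_g)$ is *achievable* if some deterministic algorithm finds an $\epsilon$-stationary point of every instance satisfying Assumption 1, in every dimension, with at most $N_f$ calls to $f$ and $N_g$ calls to $g$.

The results are expressed through
$$\beta_f=\frac{\nu_f}{1+\nu_f},\quad \beta_g=\frac{\nu_g}{1+\nu_g},\quad \gamma=\max\{\epsilon^{\beta_f},\ \kappa^{3-2\beta_g}\epsilon^{\beta_g}\},\quad\bar\gamma=\min\{\gamma,\kappa^2\}.\tag{2}$$

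Put $z(x)=(x,y^*(x))$. Freezing the upper-level gradient at a vector $p=(p_x,p_y)$ gives the surrogate
$$m_p(x)=\langle p,z(x)\rangle .$$
The next lemma shows that this surrogate captures all but $\mathcal O(\kappa^2)$ of the curvature of $\varphi$.

**Lemma 1.** *Let $\|p_y\|\le1$, $\phi\in\{\varphi,m_p\}$ and $s=\|x-x'\|$. Then:*

i. $\|\nabla^2\phi(x)\|\le C\kappa^{3-\beta_g}$.

ii. $\|\nabla^2\phi(x)-\nabla^2\phi(x')\|\le C(s^{\nu_f}+\kappa^{3+\nu_g}s^{\nu_g})$.

iii. *If $\|p-\nabla f(z(x))\|\le\eta$, then*
$$\|\nabla^2\varphi(x)-\nabla^2m_p(x)\|\le4\kappa^2+C\kappa^3\eta,\qquad\|\nabla\varphi(x')-\nabla m_p(x')\|\le4\kappa^2s+2\kappa\eta .$$

Parts i and ii use the fact that convexity limits the third derivative in directions of low curvature. This is a form of Glaeser's inequality [18], which also appears in tensor methods [19].

**Lemma 2.** *Let $\|p_y\|\le1$ and $0<\sigma\le1$. Then $\nabla m_p(x)$ can be computed to accuracy $\sigma$ with $\mathcal O(\sqrt\kappa\log(\kappa(2+\|x\|)/\sigma))$ calls to $g$ and none to $f$. The same holds for $\nabla\varphi(x)$ with one call to $f$.*

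## 3 RESTARTED HEAVY-BALL SLIDING

Each epoch runs the heavy-ball method with momentum one, as in [10], on a local quadratic model. It is preconditioned by the Hessian of the surrogate. Negative curvature is exploited whenever it appears, as in [8; 11].

**Parameters.** Let $\epsilon\le1$, $\theta=10^{-3}$, $\Gamma=C_1\gamma$ and $r=\epsilon/\Gamma$. By (2), we can choose the absolute constant $C_1\ge1$ so that the bound in Lemma 1(ii) is at most $\theta\Gamma/2$ for $s\le r$. Let $\Lambda_0=500\kappa^2$. Choose $L=\mathcal O(\kappa^{3-\beta_g})$ at least as large as $\Gamma$, $\Lambda_0$ and the bound in Lemma 1(i).

**Inexact products.** An epoch receives a point $x$, two functions $\phi,\tilde\phi\in\{\varphi,m_p\}$ and a number $\Lambda\in[\Gamma,L]$. We write
$$b=\nabla\phi(x),\qquad A=\nabla^2\phi(x),\qquad B=\nabla^2\tilde\phi(x),\qquad M=B+6\Lambda I,$$
and require $\|A-B\|\le\Lambda$. Gradients are estimated by Lemma 2 with $\sigma=\theta\epsilon/4$, and hats denote estimates. Define
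$$\hat A(u)=\frac{\|u\|}r\big(\hat\nabla\phi(x+ru/\|u\|)-\hat b\big),\qquad \hat A(0)=0.$$
Define $\hat B$ in the same way from $\tilde\phi$, and let $\hat M(u)=\hat B(u)+6\Lambda u$. Each of these products has error at most $\theta\Gamma\|u\|$.

**Algorithm 1** EPOCH$(x,\phi,\tilde\phi,\Lambda)$

```
n ← ⌈4√(Λ/Γ)⌉,  u_0 ← 0,  d_0 ← 0
for k = 0, …, n−1 do
    call SOLVE(b̂ + Â(u_k))
    if it returns a curvature direction s then return STEP(r s/‖s‖)
    let v be the solution that it returns
    d_{k+1} ← d_k + v,  u_{k+1} ← u_k + d_{k+1}
    if d := d_{k+1} has ‖d‖ > r/n then            (restart condition)
        if ⟨d, Â(d)⟩ ≤ −Γ‖d‖² then return STEP(r d/‖d‖)
        else return STEP(r (u_k + d/2)/(n‖d‖))
end for
terminate the method and output x + (u_0 + … + u_{n−1} + d_n)/n
```

Here STEP$(u)$ is the point $x\pm u$, with the sign chosen so that $\langle\hat b,\pm u\rangle\le0$. The subroutine SOLVE is given in Appendix B and has the following guarantee.

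**Lemma 3.** *SOLVE$(w)$ uses $\mathcal O(\sqrt{L/\Lambda}\log(2+\|w\|/\epsilon))$ products $\hat B$. It returns either*

- *a solution $v$ with $\|Mv+w\|\le\theta\epsilon+21\theta\Gamma\|v\|$, or*
- *a curvature direction $s$ with $\langle s,As\rangle<-\Gamma\|s\|^2$.*

**The full method.** Start at $x=0$ and repeat epochs. To *refresh* $p$ means to set $p=\nabla f(x,\hat y)$, where $\|\hat y-y^*(x)\|\le c\epsilon/\kappa$ for a small constant $c$.

- If $\Gamma\le\Lambda_0$, refresh $p$ before every epoch and run EPOCH$(x,\varphi,m_p,\Lambda_0)$.
- If $\Gamma>\Lambda_0$, refresh $p$ before every group of $\lfloor\Gamma/\Lambda_0\rfloor$ epochs and run EPOCH$(x,m_p,m_p,\Gamma)$.

In the first case, Lemma 1(iii) gives $\|A-B\|\le\Lambda$. In the second, $A=B$.

## 4 COMPLEXITY ANALYSIS

### 4.1 Tools for Analysis

Both loops are analyzed with the classical energy identity of the leapfrog scheme, which needs no definiteness.

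**Lemma 4.** *Let $K,J$ be symmetric and $\mathcal Q(u)=\langle w,u\rangle+\frac12\langle u,Ku\rangle$. Suppose that $u_0=d_0=0$ and*
$$J(d_{k+1}-d_k)=-\nabla\mathcal Q(u_k)+e_k,\qquad u_{k+1}=u_k+d_{k+1}.$$
*Then, with bars denoting averages over $0\le j<k$,*
$$\mathcal Q(u_k-\tfrac12d_k)+\tfrac12\langle d_k,(J-\tfrac14K)d_k\rangle=\tfrac12\sum_{j<k}\langle e_j,d_j+d_{j+1}\rangle,\qquad\nabla\mathcal Q(\bar u)=\bar e-\frac{Jd_k}{k}.$$

**Proposition 1.** *An epoch uses $\mathcal O(\sqrt{\Lambda/\Gamma})$ products $\hat A$ and calls of SOLVE. It ends at a point $x^+$ with $\|x^+-x\|\le r$. If it terminates the method, then $\|\nabla\phi(x^+)\|\le\epsilon/2$. Otherwise $\phi(x^+)\le\phi(x)-\epsilon r/30$.*

### 4.2 Main Results

**Theorem 1.** *Suppose that Assumption 1 holds and $\epsilon\le\min\{1,\Delta\}$. The method of Section 3 finds an $\epsilon$-stationary point with*
$$Gc(f)=\mathcal O\big(\Delta\,\kappa\sqrt{\bar\gamma}\,\epsilon^{-2}\big),\qquad Gc(g)=\tilde{\mathcal O}\big(\Delta\,\kappa^{2-\beta_g/2}\sqrt\gamma\,\epsilon^{-2}\big).$$

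**Theorem 2.** *There are absolute constants $c,C$ with the following property. Let $\kappa\ge C$, $\Delta\le1$ and $\epsilon\le c\Delta$. Then every achievable pair satisfies*

i. $N_f\ge c\,\Delta\,\kappa\sqrt{\bar\gamma}\,\epsilon^{-2}$;

ii. $N_g\ge c\,\Delta\,\kappa^{2-\beta_g/2}\sqrt{\bar\gamma}\,\epsilon^{-2}$, *provided that $\epsilon\le\kappa^{-C}$.*

Part i matches Theorem 1 for all exponents. Part ii matches it up to logarithms when $\gamma\le\kappa^2$, that is, when $\epsilon^{\nu_g}\le\kappa^{\nu_g-1}$. In that range the achievable pairs form a quadrant, up to these factors, and the method attains its corner.

**Remark 1.** Let $\nu_f=1$. The upper-level complexity is then
$$\Theta\Big(\Delta\kappa^2\epsilon^{-2}\min\big\{1,(\kappa^{1-\nu_g}\epsilon^{\nu_g})^{1/(2+2\nu_g)}\big\}\Big).$$
Acceleration at the upper level thus begins at $\epsilon^{\nu_g}\asymp\kappa^{\nu_g-1}$, a threshold set by the lower level. For $\nu_g=0$ it never begins, although the function $f$ in the hard instance is convex and analytic.

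## 5 HARD INSTANCES

The construction has two parts. Stiff quadratic paths transmit a signal, at the cost of one oracle call per coordinate. They adapt the block idea of [13]. A rough potential $U$ amplifies the signal between paths. The two parts can be placed in different levels, which is how the roughness of one level is charged to the other.

The difficulty is to place $U$ in the lower level. Since $g$ has one more derivative than $\varphi$, we must write $U$ as a partial derivative of a smoother function, with constants independent of the length of the chain. We achieve this by letting $U$ perform a smooth binary search along the chain. The multiscale design is in the spirit of Whitney's example [22].

**The potential.** Number the $N=2^{h+1}-1$ nodes of a complete binary tree in post-order: left subtree, right subtree, root. Give a node $j$ of height $k$ a variable $v_j$, and put
$$\rho_j=(3/2)^k,\qquad \xi_j=v_j/\rho_j .$$
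Node $j+1$ is either a leaf or the parent of $j$, so $\rho_{j+1}\le\frac32\rho_j$. Fix three smooth nondecreasing functions:

- $\omega=0$ on $(-\infty,1]$ and $\omega=1$ on $[16,\infty)$.
- $\psi=0$ on $(-\infty,\frac12]$, $\psi'\ge60$ on $[1,16]$, and $\psi$ is constant on $[17,\infty)$.
- $\chi$ is odd, concave on $[0,\infty)$, equal to the identity on $[-1,1]$, and constant on $[2,\infty)$.

Let $M_0=0$ and $M_k=2M_{k-1}+2(3/2)^{k-1}\max\psi$. Put $U^j=0$ at the leaves. If $j$ has height $k$, left child $l$ and right child $l'$, put
$$U^j=(1-\omega(\xi_l))U^l+\omega(\xi_l)(U^{l'}+M_{k-1})+\rho_l\big(\psi(\xi_l)+\psi(\xi_{l'})\big).\tag{3}$$
Let $U=U^N$. Define weights by $\Omega_N=1$, $\Omega_l=(1-\omega(\xi_l))\Omega_j$ and $\Omega_{l'}=\omega(\xi_l)\Omega_j$.

**Lemma 5.** *The following statements hold.*

i. $0\le U\le CN$ *and* $\|\nabla^2U\|,\|\nabla^3U\|\le C$.

ii. *If $i$ is a child of $j$, then $\partial_iU\ge\Omega_j\psi'(\xi_i)$. Moreover, $\partial_iU=0$ if $\Omega_j=0$ or $\xi_i\notin(\frac12,17)$.*

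iii. *There is a smooth function $V(v,\tau)$ with $\|\nabla^2V\|\le C\sqrt N$ and $\|\nabla^3V\|,\|\nabla^4V\|\le C$. It vanishes near $v=0$, does not depend on $v_N$, and has $\partial_iV=0$ wherever $v_i=0$.*

iv. *The function $W=\partial_\tau V$ equals $U$ for $|\tau|\le1$. Everywhere, $0\le W\le U$, $\tau\partial_\tau W\le0$ and $\langle\nabla_vW,v\rangle\le CN$.*

**The paths.** Let $D$ be the first-difference matrix on $\mathbb R^{3n}$. Let $\iota$ and $o$ be the indicators of the first and last $n$ coordinates, scaled to unit norm. Join node $j-1$ to node $j$ by a path variable $q_j\in\mathbb R^{3n}$. With the constant $\xi_0=16$, define
$$Q(v,q)=\frac12\sum_{j=1}^N\Big(\rho_j\xi_j^2+\big\|q_j-\sqrt{\rho_j}(\xi_{j-1}\iota+\xi_jo)\big\|^2\Big),\qquad S(q)=\frac12\sum_{j=1}^N\|Dq_j\|^2.$$
The inequalities $1\le\rho_{j+1}\le\frac32\rho_j$ give
$$\|\nabla^2Q\|\le C,\qquad\|v\|^2\le2\rho_NQ,\qquad\|q\|^2\le C(Q+1).\tag{4}$$

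**Lemma 6.** *Let $\sigma\ge0$ and $\lambda\ge1$, and suppose that $\|\nabla Q+\sigma\nabla S-\lambda\nabla U\|\le\frac1{20}$ at $(v,q)$. Then $\|q\|^2\le C\rho_N$. If also $\sigma\ge12n^2$, then $v_N>0$.*

Appendix E places $S$ in $f$ to prove Theorem 2(i), and in $g$ to prove Theorem 2(ii).

## 6 CONCLUSION

The two gradient counts of a bilevel problem share their exponent in $\epsilon$, which is set by the rougher level. At high accuracy and for $\nu_g>0$, they differ by the factor $\kappa^{1-\beta_g/2}$ up to logarithms, and they can be minimized together.

The lower bounds cover deterministic methods and $\Delta\le1$. They use the fact that Assumption 1 bounds $\nabla_yf$ but not $\nabla_xf$. The power of $\kappa$ in $Gc(g)$ is not determined here at moderate accuracy or for $\nu_g=0$.

## REFERENCES

[1] Anonymous. Accelerating first-order methods for bilevel optimization under general smoothness. ICLR submission.

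[2] S. Ghadimi and M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246, 2018.

[3] K. Ji, J. Yang, and Y. Liang. Bilevel optimization: Convergence analysis and enhanced design. *ICML*, 2021.

[4] H. Yang, L. Luo, C. J. Li, and M. I. Jordan. Accelerating inexact hypergradient descent for bilevel optimization. arXiv:2307.00126, 2023.

[5] J. Kwon, D. Kwon, S. Wright, and R. Nowak. A fully first-order method for stochastic bilevel optimization. *ICML*, 2023.

[6] L. Chen, Y. Ma, and J. Zhang. Near-optimal nonconvex-strongly-convex bilevel optimization with fully first-order oracles. *JMLR*, 2025.

[7] L. Chen, K. Ji, and J. Zhang. On the condition number dependency in bilevel optimization. arXiv:2511.22331, version of August 2026.

[8] Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. "Convex until proven guilty": Dimension-free acceleration of gradient descent on non-convex functions. *ICML*, 2017.

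[9] H. Li and Z. Lin. Restarted nonconvex accelerated gradient descent: No more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. *JMLR*, 2023.

[10] N. Marumo and A. Takeda. Universal heavy-ball method for nonconvex optimization under Hölder continuous Hessians. *Math. Program.*, 2024.

[11] C. Royer, M. O'Neill, and S. Wright. A Newton-CG algorithm with complexity guarantees for smooth unconstrained optimization. *Math. Program.*, 2020.

[12] Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I and II. *Math. Program.*, 2020 and 2021.

[13] D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438, 2026.

[14] G. Lan. Gradient sliding for composite optimization. *Math. Program.*, 2016.

[15] G. Lan and Y. Ouyang. Accelerated gradient sliding for structured convex optimization. *Comput. Optim. Appl.*, 2022.

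[16] D. Kovalev, A. Beznosikov, E. Borodich, A. Gasnikov, and G. Scutari. Optimal gradient sliding and its application to optimal distributed optimization under similarity. *NeurIPS*, 2022.

[17] Y. Wu, Y. Ouyang, Z. Zhang, and Q. Luo. Universal and parameter-free gradient sliding for composite optimization. arXiv:2603.23492, 2026.

[18] G. Glaeser. Racine carrée d'une fonction différentiable. *Ann. Inst. Fourier*, 1963.

[19] Y. Nesterov. Implementable tensor methods in unconstrained convex optimization. *Math. Program.*, 2021.

[20] J. Domke. Implicit differentiation by perturbation. *NeurIPS*, 2010.

[21] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[22] H. Whitney. A function not constant on a connected set of critical points. *Duke Math. J.*, 1935.

## APPENDIX

## A PROOF OF LEMMAS IN SECTION 2

### A.1 Proof of Lemma 1

Write $\nu=\nu_g$ and $\beta=\beta_g$, so that $(1-\beta)\nu=\beta$. At $z(x)$, let $H=\nabla^2_{yy}g$ and $T=\nabla^3g$. The Jacobian $Z$ of $z$ is given by $Zu=(u,-H^{-1}\nabla^2_{yx}g\,u)$, so $\|Z\|\le2\kappa$.

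Let $a$ be a vector in the $y$-space and $e$ a unit vector in the $(x,y)$-space. Convexity in $y$ gives, for every real $t$,
$$0\le\nabla^2g(z+te)[a,a]\le\langle a,Ha\rangle+tT[a,a,e]+|t|^{1+\nu}\|a\|^2.$$
Taking $t=\pm\mu^{1-\beta}$ yields $|T[a,a,e]|\le2\kappa^{1-\beta}\langle a,Ha\rangle$.

Call $(u,H^{-1}w)$ *admissible* if $\|u\|,\|w\|\le1$. By polarization and $\|T\|\le1$, admissible vectors satisfy
$$\|T[\zeta,\zeta',\cdot]\|\le2\kappa^{2-\beta}+2\kappa+1\le C\kappa^{2-\beta}.\tag{5}$$

Fix a unit vector $u$ and put $\lambda=(0,H^{-1}p_y)$. When treating $\varphi$, take $p=\nabla f(z(x))$, which varies with $x$. Both $Zu$ and $\lambda$ are admissible. Differentiating in a unit direction $u'$ gives
$$\partial_{u'}(Zu)=-\big(0,H^{-1}T[Zu,Zu',\cdot]_y\big),\qquad\partial_{u'}\lambda=\big(0,H^{-1}(\partial_{u'}p_y-T[Zu',\lambda,\cdot]_y)\big).$$
By (5) and $\|\partial_{u'}p_y\|\le2\kappa$, both vectors have norm at most $C\kappa^{3-\beta}$. Also,
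$$\nabla^2m_p[u,u]=-T[Zu,Zu,\lambda],\qquad\nabla^2\varphi[u,u]=\nabla^2f[Zu,Zu]-T[Zu,Zu,\lambda].$$
These formulas, together with $\nabla m_p=Z^\top p$ and $\nabla\varphi=Z^\top\nabla f$, prove i and iii.

For ii, note that $\kappa^{3-\beta}(\kappa^{2-\beta}s)^\nu=\kappa^{3+\nu}s^\nu$. Part i therefore settles the case $\kappa^{2-\beta}s\ge1$. In the remaining case,
$$\kappa^{5-2\beta}s\le\kappa^{3+\nu}s^\nu,\tag{6}$$
and $T$ varies by at most $(2\kappa s)^\nu\le2\kappa^{-\beta}$ along $[x,x']$.

Freeze $T$ at $x$. Then (5) remains valid, with a larger $C$, for two vectors that are admissible at any one point of the segment. Differentiating along the segment shows that the frozen expression $T[Zu,Zu,\lambda]$ changes by at most $C\kappa^{5-2\beta}s$. Unfreezing $T$ costs at most $C\kappa^3(\kappa s)^\nu$.

It remains to treat $\nabla^2f$. Since $\nabla^2_{xy}f$ is 1-Lipschitz, the map $x\mapsto\nabla_xf(x,y')-\nabla_xf(x,y)$ is $\|y'-y\|$-Lipschitz. Hence $\nabla^2_{xx}f$ is 1-Lipschitz in $y$. It follows that $\nabla^2f[Zu,Zu]$ changes by at most $s^{\nu_f}+C\kappa^3s+C\kappa^{4-\beta}s$. Now (6) proves ii. □

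### A.2 Proof of Lemma 2

We use the perturbation estimator of [20; 5] with a linear upper level. Let $y_t$ minimize $g(x,\cdot)+t\langle p_y,\cdot\rangle$. Then $\|y_t-y_0\|\le\kappa t$. Expanding $\nabla_yg(x,y_t)=-tp_y$ gives $y_t-y_0=-tH^{-1}p_y+\mathcal O(\kappa^3t^2)$. Therefore
$$p_x+t^{-1}\big(\nabla_xg(x,y_t)-\nabla_xg(x,y_0)\big)=\nabla m_p(x)+\mathcal O(\kappa^3t).$$
Take $t=c\sigma/\kappa^3$ and compute $y_0,y_t$ to accuracy $c\sigma t$.

On a 1-smooth, $\mu$-strongly convex function, $k$ accelerated gradient steps multiply the squared distance to the minimizer by at most $(1+\kappa)(1-\kappa^{-1/2})^k$ [21]. Since $\|y_0\|\le1+\kappa\|x\|$, the cost is as stated. For $\nabla\varphi(x)$, use $p=\nabla f(x,\hat y_0)$ and Lemma 1(iii). □

## B PROOF OF LEMMA 3

We use Lemma 4, whose proof is independent. Put $\bar L=7L\ge\|M\|$ and $n'=\lceil4\sqrt{\bar L/\Lambda}\rceil$, so that $16\bar L\le\Lambda n'^2\le25\bar L$.

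**One round.** Given $w'$, start from $u_0=d_0=0$ and perform up to $n'$ steps of
$$d_{k+1}=d_k-(w'+\hat M(u_k))/\bar L,\qquad u_{k+1}=u_k+d_{k+1}.$$
Stop as soon as $\|d_k\|>\delta:=n'\|w'\|/(4\bar L)$. Lemma 4 applies with $K=M$, $J=\bar LI$ and $\|e_j\|\le\theta\Lambda n'\delta$.

If the threshold is never exceeded, then
$$\|w'+M\bar u\|\le\bar L\delta/n'+\theta\Lambda n'\delta\le\tfrac13\|w'\|,\qquad\|\bar u\|\le n'\delta\le7\|w'\|/\Lambda.\tag{7}$$

Otherwise put $d=d_k$ and $s=u_k-d/2$. Lemma 4 gives
$$\langle w',s\rangle+\tfrac12\langle s,Ms\rangle\le-(\tfrac38-25\theta)\bar L\|d\|^2.$$
Moreover,
$$|\langle w',s\rangle|\le2\Lambda\|s\|^2+\frac{\|w'\|^2}{8\Lambda}\le2\Lambda\|s\|^2+\frac{\bar L\|d\|^2}8.$$
Thus $\langle s,Ms\rangle<4\Lambda\|s\|^2$. Since $A\preceq M-5\Lambda I$, we get $\langle s,As\rangle<-\Lambda\|s\|^2$, and SOLVE returns $s$.

**Refinement.** SOLVE$(w)$ starts from $v=0$ and computes $w'=w+\hat M(v)$. If $\|w'\|\le\theta\epsilon+20\theta\Gamma\|v\|$, it returns $v$, which has the stated residual. Otherwise it performs one round, replaces $v$ by $v+\bar u$, and repeats. By (7), the next computed residual has norm at most
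$$\tfrac13\|w'\|+\theta\Gamma(2\|v\|+\|\bar u\|)\le(\tfrac13+\tfrac1{10}+7\theta)\|w'\|\le\tfrac12\|w'\|.$$
This bounds the number of rounds. □

## C PROOF OF THE UPPER BOUNDS IN SECTION 4

### C.1 Proof of Lemma 4

Expansion around $u_k$ gives
$$\mathcal Q(u_k+\tfrac12d_{k+1})-\mathcal Q(u_k-\tfrac12d_k)=\tfrac12\langle\nabla\mathcal Q(u_k),d_k+d_{k+1}\rangle+\tfrac18\big(\langle d_{k+1},Kd_{k+1}\rangle-\langle d_k,Kd_k\rangle\big).$$
Substitute $\nabla\mathcal Q(u_k)=e_k-J(d_{k+1}-d_k)$ and sum to obtain the first identity. Averaging the recursion gives the second. □

### C.2 Proof of Proposition 1

We have $n\ge4$ and $16\Lambda\le\Gamma n^2\le25\Lambda$. Let $\delta$ be the larger of $r/n$ and the norm of the last $d_k$ computed. By Lemma 3, Lemma 4 applies with $w=b$, $K=A$, $J=M$ and
$$\|e_k\|\le2\theta\epsilon+\theta\Gamma\|u_k\|+21\theta\Gamma\|d_{k+1}-d_k\|\le14\theta\Gamma n\delta.$$

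**Termination.** Here $\delta=r/n$, and $u=\bar u+d_n/n$ has norm at most $r$. We have $b+Au=(A-M)d_n/n+\bar e$ and $\|A-M\|\le7\Lambda$. Adding the Taylor error gives $\|\nabla\phi(x+u)\|\le(\frac7{16}+15\theta)\epsilon\le\epsilon/2$.

**Restart.** We claim that the argument $u$ of STEP satisfies $\|u\|\le r$ and $\min_\pm\mathcal Q(\pm u)\le-\epsilon r/25$. In the two curvature cases this follows from $\langle u,Au\rangle\le-(1-\theta)\Gamma r^2$.

In the last case, $\langle d,Ad\rangle\ge-(1+\theta)\Lambda\|d\|^2$. Since $M-\frac14A\succeq\frac34A+5\Lambda I$, Lemma 4 shows that $s=u_k+d/2$ satisfies
$$\mathcal Q(s)\le(-2+350\theta)\Lambda\|d\|^2\le-\Lambda\|d\|^2.$$
Let $t=r/(n\|d\|)<1$. Then $\|ts\|\le r$, and $\min_\pm\mathcal Q(\pm ts)\le t^2\mathcal Q(s)\le-\epsilon r/25$. This proves the claim.

Choosing the sign from $\hat b$ costs at most $2\theta\epsilon r$, and the Taylor error is at most $\theta\epsilon r$. Finally, $\frac1{25}-3\theta\ge\frac1{30}$. □

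### C.3 Proof of Theorem 1

If $\Gamma>\Lambda_0$, the iterates stay within distance $\epsilon/\Lambda_0$ of the last refresh point. On that ball, Lemma 1(iii) gives $\|\nabla\varphi-\nabla m_p\|\le\epsilon/100$. Thus in both cases the output is $\epsilon$-stationary, and every earlier epoch decreases $\varphi$ by at least $\epsilon r/50$. There are $\mathcal O(\Delta\Gamma\epsilon^{-2})$ epochs.

If $\Gamma\le\Lambda_0$, an epoch makes $\mathcal O(\sqrt{\Lambda_0/\Gamma})$ calls to $f$. Otherwise one call serves $\lfloor\Gamma/\Lambda_0\rfloor$ epochs. This gives the bound on $Gc(f)$.

All queried points have $\|x\|=\mathcal O(\Delta/\epsilon)$. Since $\varphi$ decreases, $\|b\|\le\sqrt{2L\Delta}+\epsilon$ in each epoch. The logarithms in Lemmas 2 and 3 are therefore absorbed by $\tilde{\mathcal O}$, and an epoch makes $\tilde{\mathcal O}(\sqrt{\kappa L/\Gamma})$ calls to $g$. □

## D PROOF OF LEMMAS IN SECTION 5

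### D.1 Proof of Lemma 5

By induction, $0\le U^j\le M_k\le C2^k$ at height $k$. The variable of a child $i$ of $j$ enters only through formula (3) for $j$. Hence $\partial_iU=\Omega_j\partial_iU^j$. For the right child, $\partial_iU^j=\psi'(\xi_i)$. For the left child there is the additional term
$$\rho_l^{-1}\omega'(\xi_l)(U^{l'}+M_{k-1}-U^l)\ge0 .$$
This proves ii.

Unrolling (3) gives $U=\sum_{k=1}^hU_k$, where
$$U_k=\sum_{j\text{ of height }k}\Omega_jP_j,\qquad P_j=M_{k-1}\omega(\xi_l)+\rho_l(\psi(\xi_l)+\psi(\xi_{l'}))\ge0.$$
Fix $k$ and a point, and let $[\phi]=\sum_{i=0}^4(3/2)^{ik}\|\nabla^i\phi\|/i!$. This quantity is submultiplicative by Leibniz's rule, and $[P_j]\le C2^k$.

The two factors $\omega$ and $1-\omega$ attached to a node of height $k'>k$ satisfy $[\omega]+[1-\omega]\le1+C(2/3)^{k'-k}$. Multiplying over $k'$ bounds the sum of $[\Omega_j]$ over the nodes of height $k$ by $C$. Therefore
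$$\|\nabla^iU_k\|\le C2^k(2/3)^{ik},\qquad0\le i\le4.\tag{8}$$
Summing over $k$ proves i, because $2(2/3)^2<1$.

Now define
$$V(v,\tau)=\sum_{k=1}^h(3/2)^k\,\chi\big((2/3)^k\tau\big)\,U_k(v).$$
By (8), $\|\nabla^iV\|\le C\sum_k2^k(2/3)^{(i-1)k}$. This is bounded for $i=3,4$, and is at most $C(4/3)^h\le C\sqrt N$ for $i=2$. The rest of iii follows from the definitions of $\omega$ and $\psi$.

We have $W=\sum_k\chi'((2/3)^k\tau)U_k$, with $0\le\chi'\le1$ and $t\chi''(t)\le0$. This gives all of iv except its last bound.

For that bound, let $\mathcal D=\langle v,\nabla_v\rangle$. The functions $\xi\omega'(\xi)$ and $\xi\psi'(\xi)$ are bounded, so
$$|\mathcal DP_j|\le C2^k,\qquad|\mathcal D\Omega_l|+|\mathcal D\Omega_{l'}|\le|\mathcal D\Omega_j|+C\Omega_j .$$
The weights at each height sum to one. Hence $|\mathcal DU_k|\le C2^k(h-k+1)$, and these bounds sum to at most $CN$. □

### D.2 Proof of Lemma 6

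**Eliminating the paths.** The matrix $G=(I+\sigma D^\top D)^{-1}$ is symmetric, entrywise nonnegative and stochastic. It is also invariant under reversing the coordinates. Put
$$a=1-\langle\iota,G\iota\rangle=1-\langle o,Go\rangle,\qquad b=\langle\iota,Go\rangle .$$
Then $0\le b\le a\le1$.

The projection onto constant vectors contributes $\frac13$ to $b$. The nonzero eigenvalues of $D^\top D$ are at least $4\sin^2(\pi/(6n))\ge n^{-2}$. Thus
$$\sigma\ge12n^2\quad\Longrightarrow\quad b\ge\tfrac13-\tfrac1{13}>\tfrac14.\tag{9}$$

The $q_j$-components of the hypothesis give $q_j=G(\sqrt{\rho_j}(\xi_{j-1}\iota+\xi_jo)+e_j)$ with $\|e_j\|\le\frac1{20}$. Substituting into the $v_j$-component gives
$$(1+a+\varrho_ja)\xi_j=b\xi_{j-1}+\varrho_jb\xi_{j+1}+F_j+\eta_j.\tag{10}$$
Here $\varrho_j=\rho_{j+1}/\rho_j\le\frac32$ for $j<N$, $\varrho_N=0$, $F_j=\lambda\partial_jU\ge0$, and $|\eta_j|\le(2+\sqrt{3/2})/20<\frac15$.

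**Consequences of (10).** Evaluating (10) at a negative minimum of $\xi$ shows that all $\xi_j\ge-\frac15$. At a maximum exceeding 17 we would have $F_j=0$ and hence $\xi_j\le\frac15$. So all $\xi_j\le17$. The coefficient on the left of (10) is at most $\frac72$, which gives $F_j\le61$ and the following two facts. Call $j$ *open* if $\Omega_j=1$, and *on* if $\xi_j\ge16$.

(a) If the parent of $i$ is open, then $\xi_i\notin[1,16]$. Otherwise $F_i\ge60$, and (10) would give $56\ge60-\frac7{10}$.

(b) If $\sigma\ge12n^2$ and $i-1$ is on, then $\xi_i\ge1$. Indeed, by (9), the right side of (10) is at least $4-\frac12$.

**The bound on $q$.** By (a), exactly one node of each height is open, and the others have weight zero. So at most two nodes of each height have $F_j\ne0$, and $\sum_jF_jv_j\le C\rho_N$. Take the inner product of the hypothesis with $(v,q)$. Convexity and (4) give
$$Q(v,q)-Q(0)\le C\rho_N+C\sqrt{\rho_N(Q(v,q)+1)}.$$
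As $Q(0)=128$, both $Q(v,q)$ and $\|q\|^2$ are at most $C\rho_N$.

**Propagation.** Let $\sigma\ge12n^2$. We prove by induction on height that if $j$ is open and the node preceding its subtree is on, then $j-1$ is on. For a leaf there is nothing to prove.

Let $j$ have children $l$ and $l'=j-1$. If $\xi_l<1$, then $l$ is open, so $l-1$ is on by induction. This contradicts (b). Hence $l$ is on by (a).

Then $l'$ is open, and its subtree is preceded by $l$. Induction and (b) give $\xi_{l'}\ge1$, so $l'$ is on by (a). This completes the induction.

The root is open and node 0 is on. So $N-1$ is on, and (b) gives $\xi_N\ge1$. □

## E PROOF OF THEOREM 2

### E.1 Reductions

**Constants.** It suffices to build instances that are hard at accuracy $\epsilon/C_0$, with smoothness constants at most $C_0$ and strong convexity at least $\mu/C_0$, for an absolute constant $C_0$. Dividing $f,g$ by $C_0$ and changing $\kappa,\epsilon$ by constant factors then gives the theorem.

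**Revealed coordinates.** We use the resisting oracle of [12]. Given matrices $O_1,O_2$ with orthonormal columns, replace an instance by
$$f(O_1^\top x,O_2^\top y),\qquad g(O_1^\top x,O_2^\top y)+\tfrac\mu2\|(I-O_2O_2^\top)y\|^2.$$
This preserves the assumptions, and the new hyper-objective is $\varphi(O_1^\top x)$.

Fix each column only when its coordinate is *revealed*, that is, when it first occurs in a gradient. Choose it orthogonal to the columns already fixed and to all queries so far. At the end, choose the remaining columns orthogonal to the output as well. This requires only $N_f+N_g+1$ extra dimensions.

We may therefore assume that every query, and the output, is supported on previously revealed coordinates. Revealing additional coordinates is harmless.

**Scales.** Let $c_0$ be a small absolute constant, and put
$$\mathcal E=\epsilon^2/\bar\gamma,\qquad R=\kappa\epsilon/\bar\gamma,\qquad\hat\gamma=\bar\gamma/\kappa^2\le1.$$
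Then $\mathcal E/R=\epsilon/\kappa$ and $\mathcal E/R^2=\hat\gamma$. Take the largest tree with $\mathcal EN\le c_0\Delta$. Since $\bar\gamma\ge\sqrt\epsilon$ and $\epsilon\le c\Delta$, we have $N\asymp\Delta\bar\gamma\epsilon^{-2}$.

We repeatedly use one interpolation fact. A map that is bounded by $a$ and is $(a/R)$-Lipschitz is $\nu$-Hölder with constant $2aR^{-\nu}$.

### E.2 The upper-level bound

Write $y=R(v,q,\tau)$, and give $x$ the same coordinates. Let $n=\lceil\hat\gamma^{-1/2}\rceil$ and $\sigma=12n^2$. Define
$$g=g_0(y)-\langle x,y\rangle,\qquad f=f_0+\sqrt{1+2P},\qquad P=\mathcal E\big(Q+\sigma S+\tfrac12\tau^2\big).$$
The choice of $f_0,g_0$ depends on which term attains the maximum in (2).

- **Case G** (the second term): $g_0=\frac\mu2\|y\|^2+\mu\mathcal ER\,V(v,\tau)$ and $f_0=y_\tau-\kappa x_\tau$.
- **Case F** (otherwise): $g_0=\frac\mu2\|y\|^2$ and $f_0=-\mathcal EU(\kappa x_v/R)$. In this case, read $W$ as $U$ below.

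**Smoothness.** The function $2P$ is the squared norm of an affine map of $y$. By (4), the linear part of that map has squared norm at most $C\hat\gamma(1+\sigma)\le C$. So $\sqrt{1+2P}$ is convex and analytic, and its first three derivatives are bounded by $C$.

In Case G, the Hessian of the $V$-term has norm at most $C\mu\sqrt{\hat\gamma\mathcal EN}\le C\mu\sqrt{c_0}$. Hence $\frac\mu2I\preceq\nabla^2g_0\preceq2\mu I$. Its third and fourth derivatives are bounded by $C\mu\hat\gamma$ and $C\mu\hat\gamma/R$. By (2), its Hölder constant is at most
$$C\mu\hat\gamma R^{-\nu_g}=C\bar\gamma^{1+\nu_g}\kappa^{-3-\nu_g}\epsilon^{-\nu_g}\le C.$$

In Case F, we have $\bar\gamma=\epsilon^{\beta_f}\le1$. The second and third derivatives of $f_0$ are bounded by $C\bar\gamma$ and $C\bar\gamma^2/\epsilon$. So its Hölder constant is at most $C\bar\gamma^{1+\nu_f}\epsilon^{-\nu_f}=C$.

**The hyper-objective.** Lower-level optimality reads $x=\nabla g_0(y)$. In Case G this gives $\kappa x_\tau=y_\tau+\mathcal EW$. In both cases,
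$$\Psi(y):=\varphi(\nabla g_0(y))=\sqrt{1+2P}-\mathcal EW.$$
Also $y^*(0)=0$, and the initial gap is at most $C\mathcal EN\le\Delta$.

**Stationary points.** Suppose that $\|\nabla\varphi(x)\|\le\epsilon/C_0$. Since $\nabla\Psi=\nabla^2g_0\nabla\varphi$, a large $C_0$ gives
$$\big\|\alpha\nabla(Q+\sigma S+\tfrac12\tau^2)-\nabla W\big\|\le\tfrac1{40},\qquad\alpha=(1+2P)^{-1/2},\tag{11}$$
with gradients taken in $(v,q,\tau)$. Take the inner product with $\mathcal E\cdot(v,q,\tau)$. Convexity of $P$, Lemma 5(iv) and (4) yield
$$\frac P{\sqrt{1+2P}}\le Cc_0+C\sqrt{c_0(P+1)}.\tag{12}$$
For small $c_0$ this forces $P\le1$, and so $\alpha\ge\frac12$.

Because $\tau\partial_\tau W\le0$, the $\tau$-component of (11) gives $|\tau|\le\frac1{20}$. Thus $W=U$ near the point. Divide (11) by $\alpha$ and apply Lemma 6 to obtain $v_N>0$. The corresponding coordinate of $x$ equals $\mu Rv_N$, so it must have been revealed.

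**Counting.** Reveal $\tau$ at the start, and reveal corresponding coordinates of $x$ and $y$ together. Order the other coordinates as $q_1,v_1,\dots,q_N,v_N$. Call the $Nn$ coordinates in the middle thirds of the paths *checkpoints*.

By Lemma 5, the gradients of $g$ and $f_0$ reveal nothing new. No term of $P$ couples a coordinate before a checkpoint with one after it. Hence a call to $f$ advances the furthest revealed coordinate by at most one checkpoint. Therefore
$$N_f\ge Nn\ge c\,\Delta\,\kappa\sqrt{\bar\gamma}\,\epsilon^{-2}.\qquad\square$$

### E.3 The lower-level bound

We now move the stiffness into $g$ and delay each path edge by a chain of length about $\sqrt\kappa$, in the manner of the nested chains of [7]. Keep the preceding construction, but set $\sigma=0$ in $P$. Put
$$R_0=\kappa^{\beta_g-1},\qquad n=\Big\lfloor\sqrt{c_0/(12R_0\hat\gamma)}\Big\rfloor,\qquad n'=\lceil\sqrt\kappa\rceil.$$
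Since $R_0\le\kappa^{-1/2}$, we have $n\ge1$ for large $\kappa$. Let $D',\iota',o',G',a',b'$ be the objects of Appendix D.2 for length $3n'$ and stiffness $12n'^2$. By (9), $b'\ge\frac14$.

For each pair $e=(e^-,e^+)$ of consecutive coordinates in a path, add a lower-level *relay* $s_e\in\mathbb R^{3n'}$. Define
$$w_e=y_{e^-}-y_{e^+},\qquad w'_e=\langle o',s_e\rangle/b'-y_{e^+},\qquad X=\frac{\|w\|^2}{R_0^2},\qquad X'=\frac{\|w'\|^2}{R_0^2}.$$
Also add a lower-level scalar $t$ and an upper-level scalar $x_t$. Add $t^2/2$ to $P$, add $\kappa x_t-t$ to $f_0$, and add $-x_tt$ to the coupling term. Finally, add to $g_0$ the function
$$\frac\mu2t^2+\frac\mu2\sum_e\Big(\|s_e-y_{e^-}\iota'\|^2+12n'^2\|D's_e\|^2\Big)+c_0\mu R_0^2\,\chi(t/R_0)\,\chi(X').$$

**Smoothness.** The Hessian of the quadratic part of $g_0$ lies between $\frac\mu3I$ and $CI$. For $i\le4$, the last term has $i$th derivative bounded by $Cc_0\mu R_0^{2-i}$. Since $\mu R_0^{-1-\nu_g}=1$, all the required bounds hold for small $c_0$.

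**Eliminating the relays.** Let $\hat g(y,t)=\min_sg_0$, so that lower-level optimality reads $(x,x_t)=\nabla\hat g$. The Hessian of $\hat g$ is a Schur complement of $\nabla^2g_0$. Testing it on directions with $s_e=y_{e^-}G'\iota'$ shows that $\nabla^2\hat g\preceq C\mu I$.

For fixed $y$ and $w'$, the relay sum has minimum
$$\frac{\mu a'}2\sum_ey_{e^-}^2+\frac{\mu k_0}2\|w'-w\|^2,\qquad k_0=\frac{b'^2}{1-a'}\ge\frac1{16}.$$
Minimizing next over $w'$ gives
$$X=X'\big(1+2c_0k_0^{-1}\chi(t/R_0)\chi'(X')\big)^2.$$
For small $c_0$, this defines $X'$ as a function of $(X,t)$ with
$$\partial_XX'\in[\tfrac12,2],\qquad R_0|\partial_tX'|\le X'\le2X .$$
By the envelope theorem, the hyper-objective in the variables $(y,t)$ is
$$\Psi=\sqrt{1+2P}-\mathcal EW+\Theta,\qquad\Theta=c_0R_0\,\chi'(t/R_0)\,\chi(X')\ge0.$$
The term $\Theta$ vanishes at the origin, so the gap bound is unchanged. It has two further properties.

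- $\nabla_w\Theta=\sigma'w$ for some $\sigma'\ge0$. If $|t|\le R_0$ and $X\le\frac12$, then $\sigma'\ge c_0/R_0$.
- $|\partial_t\Theta|\le Cc_0\min\{1,X\}$, and $\partial_t\Theta=0$ for $|t|\ge2R_0$.

**Stationary points.** Suppose again that $\|\nabla\varphi\|\le\epsilon/C_0$. The two properties give $\langle\nabla\Theta,(y,t)\rangle\ge-Cc_0$, so (12) still holds. As before, $\alpha\ge\frac12$ and $|\tau|\le\frac1{20}$. Lemma 6 now applies with stiffness $\sigma'/(\alpha\hat\gamma)\ge0$.

Its first conclusion gives $\|q\|^2\le C\rho_N$. Here $\rho_N\le N^{0.6}\le\mathcal E^{-0.6}$. Using $R_0\ge1/\kappa$ and $\bar\gamma\ge\sqrt\epsilon$, we obtain
$$X\le C\kappa^2R^2\mathcal E^{-0.6}=C\kappa^4\epsilon^{0.8}\bar\gamma^{-1.4}\le C\kappa^4\epsilon^{0.1}.$$
The $t$-component of $\nabla\Psi$ gives $|t|\le CX+2\epsilon$. If $\epsilon$ is below a sufficiently large negative power of $\kappa$, it follows that $X\le\frac12$ and $|t|\le R_0$.

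The stiffness is then at least $c_0/(R_0\hat\gamma)\ge12n^2$. The second conclusion of Lemma 6 gives $v_N>0$, so this coordinate must again have been revealed.

**Counting.** Reveal $t$ and $x_t$ at the start. Insert each relay between the endpoints of its edge in the coordinate order. In each path, consider the edges $(i,i+1)$ with $n<i\le2n$. The checkpoints are now the middle thirds of the relays of these edges, and there are $Nnn'$ of them.

None of the quadratic forms $P$, $\|w'\|^2$ and the relay sum couples coordinates on opposite sides of a checkpoint. So a call to $g$ advances by at most one checkpoint. The function $f$ does not involve the relays, so a call to $f$ advances by none. Therefore
$$N_g\ge Nnn'\ge c\,\frac{\Delta\bar\gamma}{\epsilon^2}\sqrt{\frac{\kappa^{3-\beta_g}}{\bar\gamma}}\,\sqrt\kappa=c\,\Delta\,\kappa^{2-\beta_g/2}\sqrt{\bar\gamma}\,\epsilon^{-2}.\qquad\square$$
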